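# Minimax rates for the quantum calibration of optical detectors

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous déterminons le nombre d'impulsions nécessaires pour calibrer un détecteur optique, c'est-à-dire pour prédire sa réponse à $\varepsilon$ près en variation totale sur tout état d'au plus $E$ photons en moyenne. Le détecteur agit sur un nombre fixé $m$ de modes, a au plus $(E/\varepsilon)^m$ résultats, et il est par ailleurs quelconque. Pour un mode, sans bruit ni mémoire quantique, ce nombre est d'ordre $E^3\varepsilon^{-6}$ avec des faisceaux jumeaux et une mesure homodyne, $E^3\varepsilon^{-5}$ avec les meilleures sondes gaussiennes, et $E^3\varepsilon^{-4}$ avec des sondes arbitraires. Nous traitons ensuite le cas bruité.

**Abstract.** We determine how many pulses of light are needed to calibrate an optical detector, that is, to predict its answer within a small $\varepsilon$ in total variation on every state with mean photon number at most $E\ge1$. The detector acts on a fixed number $m$ of modes, has at most $(E/\varepsilon)^m$ outcomes, and is otherwise arbitrary. For one mode, without noise or quantum memory, the minimax number of pulses has exact order $E^3\varepsilon^{-6}$ with a twin beam and a homodyne tomographer, $E^3\varepsilon^{-5}$ with the best Gaussian probes, and $E^3\varepsilon^{-4}$ with arbitrary probes. Replacing the tomographer by the best reference measurement saves exactly a logarithm. We also find these orders for $m$ modes, and all lower bounds allow adaptive strategies. With a tomographer of efficiency $\eta\in[1/2,1)$, and with $E$ and the number of outcomes fixed, the logarithm of the number of pulses is asymptotic to $\frac{1-\eta}{\eta}E\varepsilon^{-2}$, against $E\varepsilon^{-2}$ with laser light. For one-mode detectors with a known amount of loss, the rate is polynomial again and we find its exponent.

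*Mathematics Subject Classification:* 62G05, 62C20, 81V80, 62P35.

*Keywords:* quantum calibration, detector tomography, minimax rate, energy constraint, pattern functions, twin beam, Gaussian states.

## 1. Introduction

Statistical procedures in quantum optics assume that the law of a detector's answer is a known function of the incoming state. That function has to be estimated too. It is described by a family of positive operators, called a POVM, and recovering it from the answers to known pulses is called calibration. Since the Hilbert space of light is infinite-dimensional, this is a non-parametric problem. It is also a design problem, since we choose the pulses among those the laboratory can produce.

The usual method sends laser pulses into the detector [15]. D'Ariano, Maccone and Lo Presti [7] proposed to send one half of a twin beam instead, and to measure the other half with a homodyne tomographer. Kahn [13] analysed this second method statistically. He proved oracle inequalities for photocounters, whose POVM is diagonal in the photon basis, in distances that weight the photon numbers by a sequence left to the user. He gave no lower bound. Elsewhere in the same paper, he showed that a bound on the energy of a *state* is enough to estimate it at a polynomial rate.

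We bring these two parts of [13] together. A detector has no energy, but the states on which it will be used do. We therefore ask to predict its statistics within $\varepsilon$ on all states with mean photon number at most $E$. This loss dominates all of Kahn's weighted $L^1$ distances whose weights have mean at most $E$. It needs no photon cut-off, no smoothness and no diagonal structure. We can then ask what the twin beam method costs, whether it beats the laser, and whether another method beats it.

Sharp answers are known in finite dimension $d$. For $L$ outcomes and non-adaptive single probes, Zambrano, Ramos-Calderer and Kueng [23] obtain the order $(d^3+d^2L)/\varepsilon^2$. With a quantum memory, Mele and Bittel [16] learn a two-outcome POVM in $O(d^2/\varepsilon^2)$ uses. Neither work restricts the probes to what optical sources emit. In infinite dimension, energy-constrained distances between devices are studied in [20, 22] and applied to photodetectors in [19], and the learning of energy-constrained states is studied in [17]. There are also Cramér–Rao bounds for parametric families of detectors [8], and exponential gains from squeezing in learning bosonic channels and classical fields [2, 5]. We know of no earlier minimax rate for a general optical detector.

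For one mode and no noise, our main theorem gives the following numbers of pulses, up to absolute constants.

| Resources | Pulses |
|---|---|
| twin beam and homodyne tomographer | $E^3\varepsilon^{-6}$ |
| twin beam and any reference measurement | $E^3\varepsilon^{-6}/\ln(1/\varepsilon)$ |
| any Gaussian probes | $E^3\varepsilon^{-5}$ |
| any probes | $E^3\varepsilon^{-4}$ |
| any probes and a quantum memory (two outcomes) | $E^2\varepsilon^{-4}$ |

The exponents can be read in phase space. A state of energy $E$ may carry an amplitude $\varepsilon$ on $E/\varepsilon^2$ photons. The hard part of the POVM is thus its coherence between $E$ and $E/\varepsilon^2$ photons, and a probe sees it only by being in both places at once. A Gaussian probe that does so is a long needle, with only a fraction $\varepsilon$ of its weight at low energy. The needle prepared by a homodyne measurement moreover lands at a random place, and meets the low-energy region with probability about $\varepsilon$.

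Section 2 sets up the problem and states the main theorem for $m$ modes.

Section 3 proves the upper bounds, with projection estimators on a hyperbolic cross of the photon basis. The main tool is a weighted estimate on the pattern functions.

Section 4 proves the lower bounds. They reduce to one number attached to the source, which makes the picture above precise.

Section 5 deals with noise. The number of pulses becomes exponential, and we find the exact constant in the exponent. The twin beam method improves on the laser precisely when the efficiency of the tomographer exceeds $1/2$. We also show that losses inside the detector restore a polynomial rate.

The appendix collects the standard formulas of quantum optics that we use.

## 2. The mathematical problem

The Hilbert space of $m$ modes is $L^2(\mathbb R^m)$, with Fock basis $|k\rangle$, $k\in\mathbb N^m$. We write $\mathbf N$ for the total photon number and $\Lambda_N$ for the projector on $\{\mathbf N\le N\}$. For real $N\ge1$, its rank is $d_N\asymp N^m$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Until Section 5, the positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $m$.

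A *detector* is a POVM $P=(P_i)$ with $L$ outcomes, so $P_i\ge0$ and $\sum_iP_i=\mathbf 1$. On a state $\rho$ it answers $i$ with probability $\operatorname{Tr}(\rho P_i)$. For a set $S$ of outcomes, let $P(S)=\sum_{i\in S}P_i$. Given $E\ge1$, define
$$
\|A\|_E=\sup_{\operatorname{Tr}(\rho\mathbf N)\le E}|\operatorname{Tr}(\rho A)|,\qquad d_E(P,\hat P)=\sup_S\|P(S)-\hat P(S)\|_E .
$$
For two POVMs, $d_E$ is the largest total variation distance between their answers on a state of energy at most $E$.

An estimator $\hat P$ is any family of bounded self-adjoint operators. Moving it to an almost nearest POVM multiplies the loss by little more than two. All our theorems hold whether or not $\hat P$ is required to be a POVM.

A *strategy without memory* works as follows. Before pulse $t$, using the past data and any auxiliary randomness, we choose an *ensemble*, that is, a probability law on states. A *probe* $\sigma_t$ is drawn from it. We learn which probe was drawn, and we observe an answer $Y_t$ with law $\operatorname{Tr}(\sigma_tP_i)$. We consider four classes of ensembles, with no bound on the energy of the probes.

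- **Hom.** Each mode receives half of a twin beam, and the other half is measured by homodyne detection. We choose the parameters $\xi_l\in[0,1)$ and the phases $\phi_l$. The results $x_l$ are independent Gaussian variables, and the probe is $\bigotimes_l\sigma_{x_l,\phi_l}$ (Appendix A.2).
- **Twin.** The source is the same, but the $m$ other halves undergo any joint measurement. The mean of the ensemble is a product of thermal states $\tau_\xi=(1-\xi)\xi^{\mathbf N}$. Every finite ensemble with such a mean can be obtained.
- **Gauss.** All ensembles of Gaussian states.
- **All.** All ensembles.

A fifth class, **Mem**, consists of all quantum strategies. Their probes may be entangled with a memory, on which any operation is allowed between the pulses and at the end.

For each class, $n(\varepsilon)$ is the least number of pulses for which some strategy and some estimator achieve $\sup_P\mathbb E[d_E(P,\hat P)]\le\varepsilon$. For $r\ge1$, let
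$$
g_{\rm Hom}(r)=r^m,\qquad g_{\rm Twin}(r)=\Big(\frac r{\ln(er)}\Big)^m,\qquad g_{\rm Gauss}(r)=\sqrt r,\qquad g_{\rm All}(r)=1. \tag{2.1}
$$
Each of these functions is non-decreasing and satisfies $g(1)=1$ and $g(2r)\le2^mg(r)$.

**Theorem 2.1.** *For every $m\ge1$ there is $\varepsilon_0>0$ with the following property. Let $E\ge1$, $\varepsilon\le\varepsilon_0$ and $2\le L\le(E/\varepsilon)^m$. Then, for each of the four classes without memory,*
$$
n(\varepsilon)\asymp E^{3m}\,\varepsilon^{-4m}\,g(\varepsilon^{-2}).
$$
*For the class* Mem *and $L=2$, we have $n(\varepsilon)\asymp E^{2m}\varepsilon^{-4m}$.*

**Remarks:**

- Restricting to Gaussian probes costs a factor $1/\varepsilon$, whatever the number of modes. The method of [7] costs a factor $\varepsilon^{-2m}$.
- Photocounters with outcomes $i\in\mathbb N^m$ are covered if their mean total count is at most $\lambda E$ on states of energy at most $E$, for some fixed $\lambda\ge1$. Indeed, counts above $2\lambda E/\varepsilon$ have probability at most $\varepsilon/2$. We merge them into one outcome and apply the theorem with precision $\varepsilon/(4\lambda)$.
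- Mixing $|k\rangle$ with the vacuum shows, for one mode, that $|\langle k|A|k\rangle|\le(1+2k/E)\|A\|_E$. Hence the distance $d_1=\sum_{i,k}a_k|\langle k|P_i-\hat P_i|k\rangle|$ of [13] is at most $6d_E$, for every probability sequence $(a_k)$ with mean at most $E$.
- The exponents of $\varepsilon$ do not improve near a given detector $P^0$. For fixed $\lambda\in(0,1]$, calibrating $(1-\lambda)P^0+\lambda P$ within $\lambda\varepsilon$ calibrates $P$ within $\varepsilon$. Our lower bounds do not apply, however, to detectors known in advance to be exactly diagonal.

We need two comparisons for $\|\cdot\|_E$. Let $N_j=4^jE$, and define
$$
Q_0=\Lambda_{N_0},\qquad Q_j=\Lambda_{N_j}-\Lambda_{N_{j-1}}\quad(j\ge1),\qquad G=\sum_j4^jQ_j .
$$
Since $G\le\mathbf 1+4\mathbf N/E$, we have
$$
\|A\|_E\le5\,\|G^{-1/2}AG^{-1/2}\|. \tag{2.2}
$$

Next, let $\varphi$ and $\psi$ be unit vectors spanned by disjoint sets of Fock vectors. Let $s\in[0,1]$ satisfy $(1-s^2)\langle\varphi|\mathbf N|\varphi\rangle+s^2\langle\psi|\mathbf N|\psi\rangle\le E$. For self-adjoint $A$, adjust the phase of $\psi$ and subtract the expectations of $A$ in the two states $\sqrt{1-s^2}\,\varphi\pm s\psi$. This gives
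$$
\|A\|_E\ge2s\sqrt{1-s^2}\,|\langle\varphi|A|\psi\rangle|. \tag{2.3}
$$

## 3. Projection estimators

We estimate the blocks $Q_aP_iQ_b$ separately, each with its own ensemble. The first subsection turns a variance bound on each block into a risk bound. The second studies the pattern functions. The third applies both to our five classes.

### 3.1. Risk bounds

**Definition 3.1.** Let $F$ and $F'$ be projectors of finite rank. A *design of cost $v$* for $(F,F')$ is a random pair $(\sigma,H)$, where $\sigma$ is a probe and $H=FHF'$ is a known operator, such that
$$
\mathbb E[\operatorname{Tr}(\sigma\Pi)H]=F\Pi F',\qquad\|H\|\le v,\qquad\mathbb E|\operatorname{Tr}(BH)|^2\le v\|B\|_2^2 \tag{3.1}
$$
for all bounded $\Pi$ and all Hilbert–Schmidt $B$.

The tensor product of independent designs is a design, and the costs multiply. Indeed, the first condition says that $\mathbb E[\langle\varphi|H|\psi\rangle\,\sigma]=F'|\psi\rangle\langle\varphi|F$. The third bounds the norm of the map $B\mapsto\operatorname{Tr}(BH)$ between two Hilbert spaces. Both properties pass to tensor products, as does the second. Also, compressing $H$ to smaller projectors does not increase the cost.

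The next lemma is the net argument of [23], applied to a rectangular block.

**Lemma 3.2.** *Take $n$ independent pulses from a design of cost $v$ for $(\Lambda_M,\Lambda_N)$, where $1\le M\le N$. Let $\hat B(S)=\frac1n\sum_t\mathbf 1_{Y_t\in S}H_t$. If $\delta\le1$ and $n\ge Cv(N^m+L)/\delta^2$, then*
$$
\mathbb E\Big[\max_S\|\hat B(S)-\Lambda_MP(S)\Lambda_N\|\Big]\le\delta .
$$

*Proof.* The estimator is unbiased by (3.1). Choose $1/4$-nets of the two unit spheres, with at most $9^{2d_N}$ points each. The norm of a block $X$ is at most twice the maximum of $\operatorname{Re}\langle\varphi|X|\psi\rangle$ over these nets.

Each variable $\mathbf 1_{Y\in S}\operatorname{Re}\langle\varphi|H|\psi\rangle$ is bounded by $v$ and has second moment at most $v$. The number of triples $(S,\varphi,\psi)$ is $e^\ell$ with $\ell\le C(N^m+L)$. Bernstein's maximal inequality [3, Theorem 2.10 and Corollary 2.6] bounds the expected maximum of the centred averages by $\sqrt{2v\ell/n}+v\ell/(3n)$. ∎

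**Theorem 3.3.** *Let $g$ be one of the functions (2.1). Suppose that for all $1\le M\le N$ a class contains a design for $(\Lambda_M,\Lambda_N)$ of cost at most $C(MN)^mg(N/M)$. Then, for $\varepsilon\le1$ and $L\le(E/\varepsilon)^m$,*
$$
n(\varepsilon)\le CE^{3m}\varepsilon^{-4m}g(\varepsilon^{-2}).
$$
*This bound is achieved by a non-adaptive strategy and a linear estimator.*

*Proof.* Fix an integer $J$. We keep the pairs $(a,b)$ with $0\le a\le b$ and $a+b\le J$. For such a pair, write $u=J-b$, so that $a\le u$. Apply Lemma 3.2 with $(M,N)=(N_a,N_b)$ and precision
$$
\delta_{ab}=2^{a+b-J}\,2^{-u/2}\le1. \tag{3.2}
$$
We estimate $Q_aP(S)Q_b$ by $Q_a\hat B(S)Q_b$, and $Q_bP(S)Q_a$ by its adjoint. When $a=b$ we take the self-adjoint part. All other blocks are set to zero.

For each $j$, the blocks $Q_aP(S)Q_b$ with $a+b=j$ have orthogonal domains and orthogonal ranges. Their sum therefore has norm at most $1$. By (2.2),
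$$
\mathbb E[d_E(P,\hat P)]\le5\sum_{j>J}2^{-j}+10\sum_{a,b}2^{-a-b}\delta_{ab}
\le2^{-J}\Big(5+10\sum_{u\ge0}(u+1)2^{-u/2}\Big).
$$
Take the least $J$ for which the last expression is at most $\varepsilon$. Then $1/\varepsilon\le2^J\le C/\varepsilon$.

It remains to count the pulses. The cost of block $(a,b)$ is $v_{ab}\le CE^{2m}4^{m(a+b)}g(4^J)$. Since $a+b\le J$,
$$
v_{ab}/\delta_{ab}^2\le CE^{2m}4^{mJ}g(4^J)\,2^u .
$$
Using $a\le u$ for the first term below and $a\le b$ for the second, together with $L\le(2^JE)^m$, we get
$$
\sum_{a,b}(N_b^m+L)2^u\le E^m4^{mJ}\sum_{u\ge0}(u+1)2^{-u}+L\,2^J\sum_{b\ge0}(b+1)2^{-b}\le8E^m4^{mJ}.
$$
The total is at most $CE^{3m}16^{mJ}g(4^J)$, as claimed. ∎

### 3.2. A weighted bound on the pattern functions

In this subsection $m=1$ and $1\le M\le N$. Let $X_\phi$ be the quadrature of phase $\phi\in[0,\pi)$. For a trace-class operator $A$, let $p_A(x|\phi)$ be the corresponding density of $X_\phi$. The pattern functions [6] are the entries of the matrix
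$$
K(x,\phi)=\frac12\int_{\mathbb R}|t|\,e^{itx}\,W(t)\,dt,\qquad W(t)=\Lambda_Me^{-itX_\phi}\Lambda_N .
$$
The next lemma shows that $K$ lives on $|x|\lesssim\sqrt M$, the *smaller* of the two scales.

**Lemma 3.4.** *For all trace-class $A$ and all Hilbert–Schmidt $B$,*
$$
\iint K(x,\phi)\,p_A(x|\phi)\,dx\,\frac{d\phi}\pi=\Lambda_MA\Lambda_N, \tag{3.3}
$$
$$
\Big(1+\frac{x^2}M\Big)\|K(x,\phi)\|\le CN, \tag{3.4}
$$
$$
\iint\Big(1+\frac{x^2}M\Big)|\operatorname{Tr}(BK(x,\phi))|^2\,dx\,\frac{d\phi}\pi\le C\sqrt N\,\|B\|_2^2. \tag{3.5}
$$

*Proof.* The annihilation operator preserves the range of $\Lambda_{3N}$ and has norm at most $\sqrt{3N}$ there. The normally ordered form of the displacement operator (Appendix A.1) then gives
$$
\|\Lambda_{3N}D(\alpha)\Lambda_{3N}\|\le e^{-|\alpha|^2/2+2|\alpha|\sqrt{3N}}\le e^{12N-|\alpha|^2/4}.
$$
Hence
$$
\|\Lambda_{3N}e^{-itX_\phi}\Lambda_{3N}\|\le w(t):=\min\big(1,e^{12N-t^2/8}\big).
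$$
Formula (3.3) now follows from (A.2) and Fubini's theorem.

We differentiate $W$ by letting $X_\phi$ act on the left. Since $X_\phi$ changes the photon number by one, we have for $r\le2$
$$
\|W^{(r)}(t)\|=\|\Lambda_MX_\phi^r\Lambda_{3N}\,e^{-itX_\phi}\Lambda_N\|\le CM^{r/2}w(t).
$$
Moreover $\int w\le C\sqrt N$ and $\int|t|w\le CN$. Thus $\|K\|\le CN$. Two integrations by parts give
$$
x^2\|K\|\le\|W(0)\|+\int\Big(\|W'\|+\frac{|t|}2\|W''\|\Big)dt\le CMN .
$$
This proves (3.4).

For (3.5), we first note that any $B'=\Lambda_{3N}B'\Lambda_{3N}$ satisfies
$$
\iint t^2\,|\operatorname{Tr}(B'e^{-itX_\phi})|^2\,dt\,\frac{d\phi}\pi\le C\sqrt N\,\|B'\|_2^2. \tag{3.6}
$$
On $t^2\le192N$ this follows from the isometry (A.2). Elsewhere the trace is at most $\|B'\|_1w(t)\le2\sqrt N\|B'\|_2e^{-t^2/16}$ in modulus, which contributes at most $C\|B'\|_2^2$.

We may assume $B=\Lambda_NB\Lambda_M$. Let $f(t,\phi)=\operatorname{Tr}(Be^{-itX_\phi})$. By Plancherel's theorem in $x$, the left-hand side of (3.5) is at most
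$$
C\iint\Big(t^2|f|^2+\frac{t^2|\partial_tf|^2}M+\frac{|f|^2}M\Big)dt\,\frac{d\phi}\pi .
$$
The first term is bounded by (3.6).

For the second, write $X_\phi=X_0\cos\phi+X_{\pi/2}\sin\phi$ and apply (3.6) to $BX_0$ and $BX_{\pi/2}$. Their Hilbert–Schmidt norms are at most $C\sqrt M\|B\|_2$.

For the third, use $|f|^2\le\|B\|_1^2\le2M\|B\|_2^2$ when $|t|\le1$, and (A.2) when $|t|>1$. ∎

### 3.3. Applications to the five classes

We now prove the upper bounds of Theorem 2.1. For the classes without memory, it is enough to check the hypothesis of Theorem 3.3.

**Twin beam and homodyne tomographer.** Start with one mode and take $\xi=N/(N+1)$. The density $p_\xi$ of the homodyne result is at most $CN^{-1/2}$, and $\|\tau_\xi^{-1}\Lambda_N\|\le e(N+1)$. Draw $\phi$ uniformly and $x$ with a density $q$. Send $\sigma_{x,\phi}$ and set
$$
H=\frac{p_\xi(x)}{q(x)}\,\tau_\xi^{-1/2}K(x,\phi)\,\tau_\xi^{-1/2}. \tag{3.7}
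$$
By (A.4) and (3.3), the first condition of (3.1) holds for $(\Lambda_M,\Lambda_N)$.

In the class Hom, $q=p_\xi$. Then (3.4) gives $\|H\|\le CN^2$, and (3.5) gives
$$
\mathbb E|\operatorname{Tr}(BH)|^2\le CN^{-1/2}\cdot\sqrt N\cdot N^2\|B\|_2^2 .
$$
The cost is $CN^2$. For $m$ modes, we take the tensor product and compress it. The cost is $CN^{2m}=C(MN)^mg_{\rm Hom}(N/M)$.

**Gaussian probes.** The states $\sigma_{x,\phi}$ are displaced squeezed states, so in this class we may choose $q$. Take the Cauchy density
$$
q(x)=\frac1{\pi\sqrt M\,(1+x^2/M)} .
$$
Then $p_\xi/q\le C\sqrt{M/N}\,(1+x^2/M)$ and $p_\xi^2/q\le C\sqrt M\,N^{-1}(1+x^2/M)$. By (3.4) and (3.5), the design (3.7) has cost $CM^{1/2}N^{3/2}$. This settles $m=1$.

For $m$ modes, we stretch the probe in a single random direction. Use the design above in the first mode, and the same design with $N$ replaced by $M$ in the others. In terms of one-mode projectors, the product $(\sigma,H)$ is a design for
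$$
F=\Lambda_M^{\otimes m},\qquad F'=\Lambda_N\otimes\Lambda_M^{\otimes(m-1)},
$$
of cost $v_0=CM^{2m-3/2}N^{3/2}$. From now on $\Lambda$ refers again to the total photon number.

Let $U$ be a Haar-distributed interferometer, that is, an element of $\mathrm U(m)$ acting on the modes. It preserves Gaussian states and acts irreducibly on each space $\{\mathbf N=j\}$. By Schur's lemma, $\mathbb E[UF'U^*]$ is a scalar $c_j$ on that space. Taking traces, we find for $j\le N$
$$
c_j\ge\binom{\min(j,\lfloor M\rfloor)+m-1}{m-1}\Big/\binom{j+m-1}{m-1}\ge c\,(M/N)^{m-1}.
$$
Let $\Theta$ equal $1/c_j$ on $\{\mathbf N=j\}$ for $j\le N$, and $0$ for $j>N$. We send $\tilde\sigma=U\sigma U^*$ and set $\tilde H=\Lambda_MUHU^*\Theta$.

Since $\Lambda_M\le F$ and $\Lambda_M$ commutes with $U$,
$$
\mathbb E[\operatorname{Tr}(\tilde\sigma\Pi)\tilde H]=\Lambda_M\Pi\;\mathbb E[UF'U^*]\,\Theta=\Lambda_M\Pi\Lambda_N .
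$$
Furthermore $\|\tilde H\|\le v_0\|\Theta\|$. Conditioning on $U$ gives
$$
\mathbb E|\operatorname{Tr}(B\tilde H)|^2\le v_0\,\mathbb E\|F'U^*\Theta B\|_2^2=v_0\operatorname{Tr}(B^*\Theta B)\le v_0\|\Theta\|\,\|B\|_2^2 .
$$
The cost is at most $Cv_0(N/M)^{m-1}=C(MN)^m\sqrt{N/M}$.

**Arbitrary probes.** Independently and uniformly, draw a Fock vector $|j\rangle$ in the range of $\Lambda_M$, a Fock vector $|k\rangle$ in the range of $\Lambda_N$, and a fourth root of unity $\omega$. Let $\psi=|j\rangle+\omega|k\rangle$. Send the normalized $\psi$, or $|j\rangle$ if $j=k$, and set
$$
H=d_Md_N\,\bar\omega\,\|\psi\|^2\,|j\rangle\langle k| .
$$
The mean of $\bar\omega\langle\psi|\Pi|\psi\rangle$ over $\omega$ is $\langle j|\Pi|k\rangle$. So this is a design of cost $16d_Md_N\le C(MN)^m$.

**Twin beam and any reference measurement.** The ensemble just described has mean $\bar\sigma=\frac12(\Lambda_M/d_M+\Lambda_N/d_N)$. Take $\xi=e^{-\beta}$ in all modes, where $\beta=\ln(eN/M)/N\le1/M$. The thermal state $\tau=(1-\xi)^m\xi^{\mathbf N}$ satisfies
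$$
\tau\ge c\beta^m\Lambda_M,\qquad\tau\ge c\beta^m\frac MN\Lambda_N .
$$
Hence $\tau\ge p\bar\sigma$ with $p=c(\beta M)^m=c/g_{\rm Twin}(N/M)<1$.

With probability $p$, use the previous design with $H/p$ in place of $H$. Otherwise, send $(\tau-p\bar\sigma)/(1-p)$ and set $H=0$. This finite ensemble has mean $\tau$, so it belongs to Twin. Its cost is at most $C(MN)^m/p$.

**Quantum memory.** Here we use a result of Mele and Bittel [16, Theorem I.2 and the discussion following it]. A channel with dimensions $d_{\rm in},d_{\rm out}$ and Kraus rank at most $k$ can be learnt within $\delta$ in diamond norm, with failure probability $p$, in $O(d_{\rm in}d_{\rm out}k\,\delta^{-2}\ln(e/p))$ uses.

A two-outcome detector restricted to the range of $\Lambda_N$ is such a channel, with $d_{\rm in}=d_N$, $d_{\rm out}=2$ and $k\le2d_N$. So the conclusion of Lemma 3.2 can be reached with $CN^{2m}\delta^{-2}\ln(e/\delta)$ pulses. We use this in the proof of Theorem 3.3. Since $\delta_{ab}\ge2^{-3u/2}$ by (3.2), the total number of pulses is at most
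$$
CE^{2m}16^{mJ}\sum_{u\ge0}(u+1)^22^{-(4m-3)u}\le CE^{2m}\varepsilon^{-4m}.
$$

## 4. Lower bounds

It is enough to consider detectors that use two outcomes, $0$ and $1$. We write $\Pi_1=\Pi$ and $\Pi_0=\mathbf 1-\Pi$. As in [11], we bound the trace of the Fisher information and then use the van Trees inequality.

### 4.1. Fisher information

Let $\Pi$ depend affinely on a real parameter, with $\frac14\le\Pi\le\frac34$. A dot denotes the derivative. Without memory, the law of each probe given the past does not depend on the parameter. The chain rule for Fisher information then gives
$$
I\le\frac{16}3\sum_{t=1}^n\mathbb E\big[\operatorname{Tr}(\sigma_t\dot\Pi)^2\big]. \tag{4.1}
$$

With a memory we use the following lemma. Its proof is a form of the purification argument of quantum metrology [9, 1].

**Lemma 4.1.** *Suppose $\dot\Pi=A+A^*$ with $A$ bounded. For any strategy in* Mem *and any statistic with finitely many values,*
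$$
I\le\frac{64}3\sum_{t=1}^n\operatorname{Tr}(\bar\sigma_tA^*A),
$$
*where $\bar\sigma_t$ is the reduced state that enters the detector at pulse $t$.*

*Proof.* The detector is the channel $\Phi(\rho)=\sum_y\operatorname{Tr}(\rho\Pi_y)|y\rangle\langle y|$. Define
$$
U\psi=\sum_y|y\rangle\otimes|y\rangle\otimes\Pi_y^{1/2}\psi,\qquad
B\psi=\sum_y(-1)^{y+1}|y\rangle\otimes|y\rangle\otimes\Pi_y^{-1/2}A\psi ,
$$
and regard the last two factors as an environment. Then $U$ is an isometry dilating $\Phi$, and
$$
\dot\Phi(\rho)=\operatorname{Tr}_{\rm env}(B\rho U^*+U\rho B^*),\qquad U^*B=0,\qquad B^*B\le\tfrac{16}3A^*A .
$$

After purification, the strategy prepares a vector $\Psi$ by alternating $U$ with fixed isometries, and then measures a fixed POVM $(M_z)$. Neither these isometries nor this POVM act on the environments. Let $\Psi_t$ be the vector obtained by replacing the $t$-th $U$ by $B$. The Leibniz rule, applied to the $n$ uses of $\Phi$, gives
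$$
\dot p(z)=2\operatorname{Re}\Big\langle\Psi\Big|M_z\Big|\sum_t\Psi_t\Big\rangle .
$$
By the Cauchy–Schwarz inequality, $I=\sum_z\dot p(z)^2/p(z)\le4\|\sum_t\Psi_t\|^2$.

For $s<t$, cancel in $\langle\Psi_s|\Psi_t\rangle$ the isometries that follow pulse $t$. What remains contains the factor $U^*B=0$. So the $\Psi_t$ are orthogonal. Finally $\|\Psi_t\|^2=\operatorname{Tr}(\bar\sigma_tB^*B)$. ∎

### 4.2. A general bound

For integers $M\ge1$ and $N\ge16M$, let $F$ project on the Fock vectors with $k_l<M$ for all $l$. Let $F'$ project on those with $N\le k_l<2N$ for all $l$. Their ranks are $d=M^m$ and $d'=N^m$.

**Theorem 4.2.** *Let $g$ be one of the functions (2.1). Suppose that, for all such $M$ and $N$, every ensemble of a class satisfies*
$$
\mathbb E[\operatorname{Tr}(\sigma F)\operatorname{Tr}(\sigma F')]\le C/g(N/M). \tag{4.2}
$$
*Then $n(\varepsilon)\ge cE^{3m}\varepsilon^{-4m}g(\varepsilon^{-2})$ for $\varepsilon\le\varepsilon_0$. For the class* Mem, *$n(\varepsilon)\ge cE^{2m}\varepsilon^{-4m}$.*

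*Proof.* Take $M=\lceil E/(2m)\rceil$; we choose $N$ below. For a real $d\times d'$ matrix $V=FVF'$ with $\|V\|\le1$, let
$$
\Pi_V=\tfrac12\mathbf 1+\tfrac14(V+V^*).
$$
Then $\frac14\le\Pi_V\le\frac34$. Let $I(V)$ be the Fisher information matrix for the $dd'$ entries of $V$.

Without memory, (4.1) and the inequality $|\sigma_{jk}|^2\le\sigma_{jj}\sigma_{kk}$ give
$$
\operatorname{tr}I(V)\le\frac43\sum_t\mathbb E[\operatorname{Tr}(\sigma_tF)\operatorname{Tr}(\sigma_tF')]\le\frac{Cn}{g(N/M)}. \tag{4.3}
$$
With a memory, apply Lemma 4.1 with $A=\frac14|j\rangle\langle k|$ for the entry $(j,k)$. The operators $A^*A$ add up to $\frac d{16}F'$, so
$$
\operatorname{tr}I(V)\le\tfrac43\,nd. \tag{4.4}
$$
The restriction to finitely many values in that lemma is harmless, since a bounded estimator of $V$ can be rounded as finely as we wish.

We now choose a prior. Let $\varphi$ be the density of a matrix with independent centred Gaussian entries of variance $1/(64d')$. Under $\varphi$, the usual bound on Gaussian matrices gives $\mathbb E\|V\|\le(\sqrt d+\sqrt{d'})/(8\sqrt{d'})\le1/4$. Let the prior $\varpi$ be proportional to $\varphi f^2$, where
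$$
f(V)=\min\big(1,\,2(1-\|V\|)_+\big).
$$
It is supported in the unit ball. By Markov's inequality, $\int\varphi f^2\ge1/2$. Since $f$ is $2$-Lipschitz for the Euclidean norm,
$$
\int\frac{|\nabla\varpi|^2}\varpi\le2\int\varphi\,\big(2|\nabla\ln\varphi|^2+8|\nabla f|^2\big)\le256\,dd'^2+64\le320\,dd'^2 .
$$

The van Trees inequality [10] states that every estimator $\hat V$ satisfies
$$
\mathbb E\|\hat V-V\|_2^2\ge\frac{(dd')^2}{\mathbb E[\operatorname{tr}I(V)]+\int|\nabla\varpi|^2/\varpi}.
$$
Suppose that $\operatorname{tr}I(V)\le dd'^2$ for all $V$. Then the right-hand side is at least $d/321$.

Given $\hat P$, let $\hat V$ be a real matrix of the unit ball nearest to $4F\hat P_1F'$ in operator norm. The matrix $\hat V-V$ has rank at most $d$ and norm at most $2$. Hence
$$
\|\hat V-V\|_2^2\le2d\,\|\hat V-V\|\le16d\,\|F(\hat P_1-\Pi_V)F'\| .
$$
Vectors in the range of $F$ have energy at most $E/2$, and those in the range of $F'$ have energy at most $2mN$. So (2.3) applies with $s^2=E/(4mN)\le1/32$, and
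$$
\mathbb E[d_E(P,\hat P)]\ge s\,\mathbb E\|F(\hat P_1-\Pi_V)F'\|\ge c\sqrt{E/N}.
$$

This exceeds $\varepsilon$ if $N=\lfloor c_1E/\varepsilon^2\rfloor$ with $c_1$ small enough. For $\varepsilon\le\varepsilon_0$, this choice satisfies $N\ge16M$ and $N/M\asymp\varepsilon^{-2}$. A risk at most $\varepsilon$ therefore forces $\sup_V\operatorname{tr}I(V)>dd'^2$. By (4.3), this means $n\ge c\,dd'^2g(N/M)$. By (4.4), it means $n\ge c\,d'^2$ with a memory. ∎

### 4.3. Applications to the four sources

To finish the proof of Theorem 2.1, we check (4.2). For the class All there is nothing to prove.

**Twin beam and any reference measurement.** Let $\tau$ be the mean of the ensemble and $\beta=\sum_l\ln(1/\xi_l)$. The left-hand side of (4.2) is at most
$$
\min\big(\operatorname{Tr}(\tau F),\operatorname{Tr}(\tau F')\big)\le\min\big((M\beta)^m,\,e^{-N\beta}\big).
$$
If $N\beta\le m\ln(eN/M)$, the first term is at most $m^m/g_{\rm Twin}(N/M)$. Otherwise, the second is at most $(M/N)^m\le1/g_{\rm Twin}(N/M)$.

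For the two remaining classes we go to phase space. Given $\sigma$, let $Z$ and $Z'$ be independent points of $\mathbb C^m$ with the Husimi law of $\sigma$ (Appendix A.1). Let $\Gamma_j$ denote a Gamma variable of shape $j$. Markov's inequality gives $\mathbb P[\Gamma_{k+1}\le2M]\ge1/2$ for $k<M$. Chebyshev's inequality gives $\mathbb P[\Gamma_{k+1}\ge N/2]\ge1/2$ for $k\ge N$. Hence
$$
\operatorname{Tr}(\sigma F)\le2^m\,\mathbb P\big[|Z_l|^2\le2M\ \ \forall l\big],\qquad
\operatorname{Tr}(\sigma F')\le2^m\,\mathbb P\big[|Z'_l|^2\ge N/2\ \ \forall l\big].
$$
Since $N\ge16M$, it follows that
$$
\operatorname{Tr}(\sigma F)\operatorname{Tr}(\sigma F')\le4^m\,\mathbb P\Big[|Z_l|\le\sqrt{2M}\ \text{ and }\ |Z_l-Z'_l|\ge\sqrt{N/8}\ \ \forall l\Big]. \tag{4.5}
$$

**Gaussian probes.** If $\sigma$ is Gaussian, so is $Z$. Let $s^2$ be the largest eigenvalue of its real covariance matrix. The vectors $Z+Z'$ and $Z-Z'$ are independent. Given $Z-Z'$, the point $Z$ is therefore Gaussian, with variance $s^2/2$ in some direction.

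The conditions on $Z$ in (4.5) thus have conditional probability at most $C\sqrt M/s$. By Markov's inequality, the conditions on $Z-Z'$ have probability at most $Cs/\sqrt N$. The product is at most $C\sqrt{M/N}$, whatever the squeezing and the displacement.

**Twin beam and homodyne tomographer.** Fix the $\xi_l$ and the $\phi_l$, and average (4.5) over the results $x_l$. The modes are independent, so consider one of them.

The covariance of $\sigma_{x,\phi}$ does not depend on $x$, and its mean is linear in the Gaussian variable $x$. So $(Z,Z')$ is an exchangeable Gaussian pair with positive semi-definite cross-covariance. Each marginal is the Husimi law of $\tau_\xi$, whose covariance is a multiple $s^2\mathbf 1_2$ of the identity.

Again $Z+Z'$ and $Z-Z'$ are independent. This time, given $Z-Z'$, the point $Z$ has variance at least $s^2/2$ in *both* directions. The probability for one mode is therefore at most
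$$
\frac{CM}{s^2}\cdot\frac{Cs^2}N\le C\,\frac MN .
$$
Multiplying over the modes gives (4.2) with $g_{\rm Hom}$. Theorem 2.1 is proved. ∎

## 5. Noisy observations

We measure the noise by a known number $\nu\in[0,1]$, and consider three classes.

- $\mathrm{Hom}_\nu$: twin beams and tomographers of efficiency $\eta=1/(1+\nu)$. After rescaling, each result $x_l$ is observed with an added independent centred Gaussian of variance $\nu/2$.
- $\mathrm{Gauss}_\nu$: Gaussian probes whose quadratures all have variance at least $\nu/2$. The vacuum variance is $1/2$, so $\mathrm{Gauss}_1$ is equivalent to probing with laser light.
- $\mathrm{Mem}_\nu$, for $\nu<1$: all quantum strategies, when a fraction $\nu$ of the light is lost between the source and the detector.

By Appendix A.2, the first class can be simulated in each of the other two. So we prove upper bounds for $\mathrm{Hom}_\nu$, and lower bounds for $\mathrm{Gauss}_\nu$ and $\mathrm{Mem}_\nu$.

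**Theorem 5.1.** *Fix $m\ge1$, $E\ge1$, $L\ge2$ and $\nu\in(0,1]$. For each of these classes,*
$$
\lim_{\varepsilon\to0}\ \varepsilon^2\ln n(\varepsilon)=\nu E .
$$

Real detectors lose photons too. Let $\mathcal L_\theta$ be the loss channel of transmission $\theta$. We say that a detector *has efficiency at most $\theta$* if $P_i=\mathcal L_\theta^*(P_i^0)$ for some POVM $P^0$.

**Theorem 5.2.** *Let $m=1$. Fix $E\ge1$, $L\ge2$, $\nu\in[0,1]$ and a known $\theta\in(0,1)$, and let $\mu=(1-\theta)/\theta$. Over the detectors of efficiency at most $\theta$, and for each of the three classes,*
$$
n(\varepsilon)=\varepsilon^{-2-2\nu/\mu+o(1)}\qquad(\varepsilon\to0).
$$

**Remarks:**

- With laser light, $\ln n(\varepsilon)\sim E/\varepsilon^2$. A twin beam with $\eta\in[1/2,1)$ multiplies this exponent by $(1-\eta)/\eta$. For $\eta\le1/2$, its probes are mixtures of laser pulses, so it gains nothing over the laser. The value $\eta=1/2$, below which the pattern functions used in [13] cease to exist, is thus exactly where the method loses its advantage. We do not determine the constant for $\eta<1/2$.
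- Under a fixed loss $\nu>0$, neither non-Gaussian probes nor a memory improve the constant of Theorem 5.1.
- For $\theta=0.95$, the exponent in Theorem 5.2 is $40$ with laser light. It is $5.8$ with 10 dB of squeezing, and $4$ with a tomographer as efficient as the detector.

In this section, constants may depend on $m,E,L,\nu,\theta$ and on a small parameter $\gamma>0$. We let $\varepsilon\to0$ first and $\gamma\to0$ afterwards.

### 5.1. A cut-off and its bias

Let $h:\mathbb C^m\to[0,1]$ be smooth and radial, equal to $1$ on $|\alpha|\le1-\gamma$ and to $0$ on $|\alpha|\ge1$. Write
$$
h(\alpha)=\int\kappa(\beta)\,e^{\beta\cdot\bar\alpha-\bar\beta\cdot\alpha}\,d\beta ,
$$
where $\kappa$ is a real even Schwartz function of integral $1$. For $R\ge1$, define
$$
\mathcal M_RA=\int\kappa(\beta)\,D(\beta/R)\,A\,D(\beta/R)^*\,d\beta,\qquad
T=\pi^{-m}\int h(\alpha/R)\,|\alpha\rangle\langle\alpha|\,d\alpha .
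$$
The map $\mathcal M_R$ multiplies the characteristic function $\chi_A$ by $h(\cdot/R)$. It is its own dual, it preserves the trace, and its norm is at most $\int|\kappa|$.

**Lemma 5.3.** *For every state $\rho$ of energy at most $E$,*
$$
\tfrac12\|\mathcal M_R\rho-\rho\|_1\le(1-\gamma)^{-3/2}\frac{\sqrt E}R+\frac C{R^2}, \tag{5.1}
$$
$$
\|\mathcal M_R\rho-T\rho T\|_1+\operatorname{Tr}\big(\rho(\mathbf 1-T^2)\big)\le\frac C{R^2}. \tag{5.2}
$$
*If $|j\rangle$ is a Fock vector with $j=\lceil(1+\gamma)R^2\rceil$ photons, then $\|\mathcal M_R(|j\rangle\langle0|)\|\to0$ as $R\to\infty$.*

*Proof.* On $\{\mathbf N=j\}$, the operator $T$ is a scalar $t_j\in[0,1]$. It is the mean of $h(Z/R)$ when $|Z|^2$ has the law of $\Gamma_{j+m}$. Split $\Gamma_{j+m}$ into $\Gamma_j+\Gamma_m$ and use Markov's inequality:
$$
1-t_j\le\mathbb P\big[\Gamma_j\ge(1-\gamma)^3R^2\big]+\mathbb P\big[\Gamma_m\ge\gamma(1-\gamma)^2R^2\big]\le\frac j{(1-\gamma)^3R^2}+\frac C{R^4}.
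$$
Therefore
$$
\|(\mathbf 1-T)\rho^{1/2}\|_2^2\le\operatorname{Tr}(\rho(\mathbf 1-T))\le\frac E{(1-\gamma)^3R^2}+\frac C{R^4}. \tag{5.3}
$$

Write $D=D(\beta/R)$. By (A.3), $\|T-\int\kappa D\,d\beta\|\le C/R^2$. Since the square of any quadrature is at most $2\mathbf N+\mathbf 1$, we also have $\|(D-\mathbf 1)\rho^{1/2}\|_2\le C|\beta|/R$. Now integrate against $\kappa$ the identity
$$
D\rho D^*-\rho=(D-\mathbf 1)\rho+\rho(D-\mathbf 1)^*+(D-\mathbf 1)\rho(D-\mathbf 1)^* .
$$
We find that $\mathcal M_R\rho-\rho$ equals $(T-\mathbf 1)\rho+\rho(T-\mathbf 1)$, up to $C/R^2$ in trace norm. By (5.3), the same is true of $T\rho T-\rho$. Together with (5.3), this proves (5.1) and (5.2).

Similarly, $\|(D-\mathbf 1)|0\rangle\|\le C|\beta|/R$ gives $\|\mathcal M_R(|j\rangle\langle0|)\|\le t_j+C/R$. For the stated $j$, we have $t_j\le\mathbb P[\Gamma_{j+m}\le R^2]\to0$. ∎

### 5.2. Upper bounds

We use an operator version of the deconvolution estimator of [4]. For $N\ge1$, take $\xi=N/(N+1)$ in all modes, with independent uniform phases. Let $P_i^{(N)}=\xi^{\mathbf N/2}P_i\,\xi^{\mathbf N/2}$. To the noisy results $y\in\mathbb R^m$ of a pulse we associate the self-adjoint matrix
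$$
H=(N+1)^m\int_{\mathbb R^m}\Big(\prod_l\frac{|t_l|}2\Big)\,h\Big(\frac t{\sqrt2R}\Big)\,e^{\nu|t|^2/4}\,e^{it\cdot y}\,\Lambda_Ne^{-it\cdot X_\phi}\Lambda_N\,dt .
$$
Let $\hat A_i$ be the empirical mean of $\mathbf 1_{Y=i}H$ over $n$ pulses. The factor $e^{\nu|t|^2/4}$ cancels the noise in expectation. By (A.2) and (A.4), the mean of $\hat A_i$ is $\Lambda_N\mathcal M_R(P_i^{(N)})\Lambda_N$.

The average of $n$ independent copies of a self-adjoint $d\times d$ matrix of norm at most $b$ deviates from its mean by at most $2b\sqrt{2\ln(2d)/n}$ in expected norm. This follows from symmetrization and [21, Theorem 4.1.1]. Here $b\le CN^mR^{2m}e^{\nu R^2/2}$, so
$$
\sum_i\mathbb E\big\|\hat A_i-\Lambda_N\mathcal M_R(P_i^{(N)})\Lambda_N\big\|\le CN^mR^{2m}e^{\nu R^2/2}\sqrt{\frac{\ln(2N)}n}. \tag{5.4}
$$

*Upper bound in Theorem 5.1.* Take $N=R^4$, $n=\lceil R^{12m+5}e^{\nu R^2}\rceil$ and $\hat P_i=\hat A_i$. Then (5.4) is at most $C/R^2$.

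Let $B$ be $\xi^{\mathbf N/2}$ or $\Lambda_N$. In both cases $(\mathbf 1-B)^2\le\mathbf N/N$, so
$$
\|A-BAB\|_E\le2\|A\|\sqrt{E/N}\le C\|A\|/R^2 .
$$
Moreover, $0\le P^{(N)}(S)\le\mathbf 1$ and $\mathcal M_R\rho-\rho$ has trace zero. Thus (5.1) bounds $\|\mathcal M_RP^{(N)}(S)-P^{(N)}(S)\|_E$. Altogether,
$$
\mathbb E[d_E(P,\hat P)]\le(1-\gamma)^{-3/2}\frac{\sqrt E}R+\frac C{R^2}.
$$
With $R=(1-\gamma)^{-2}\sqrt E/\varepsilon$, this is at most $\varepsilon$ for small $\varepsilon$. Hence $\limsup\varepsilon^2\ln n(\varepsilon)\le(1-\gamma)^{-4}\nu E$.

By (5.2), the family $\mathcal M_RP^{(N)}$ is within $C/R^2$ in $d_E$ of the POVM with elements $TP_i^{(N)}T+(\mathbf 1-T\xi^{\mathbf N}T)/L$. Requiring $\hat P$ to be a POVM therefore costs only another $C/R^2$. ∎

*Upper bound in Theorem 5.2.* Let $\Pi=P(S)=\mathcal L_\theta^*(\Pi^0)$, with $0\le\Pi^0\le\mathbf 1$. We first show that $\Pi$ is smooth, then that it is almost a band matrix.

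By (A.7), $\mathcal L_\theta(\rho-\mathcal M_R\rho)$ is the output of the beam splitter when $\rho$ enters one port and an operator $\Omega$ enters the other, where
$$
\chi_\Omega(\beta)=\Big(1-h\Big(\frac\beta{\sqrt\mu R}\Big)\Big)e^{-|\beta|^2/2}.
$$
So its trace norm is at most $\|\Omega\|_1\le\|(\mathbf N+\mathbf 1)^{-1}\|_2\,\|(\mathbf N+\mathbf 1)\Omega\|_2$. Multiplication by $\mathbf N$ acts on characteristic functions as a second-order differential operator with polynomial coefficients. The isometry (A.1) then gives, for large $R$,
$$
\|\Pi-\mathcal M_R\Pi\|\le Ce^{-(1-\gamma)^3\mu R^2/2}.
$$

We need this bound for $\Pi^{(N)}=\xi^{\mathbf N/2}\Pi\xi^{\mathbf N/2}$. Define $\theta'$ and $\zeta\le1$ by $1-\theta'=\xi(1-\theta)$ and $\zeta\theta'=\xi\theta$. Formula (A.6) shows that $V_\theta\xi^{\mathbf N/2}=(\zeta^{\mathbf N/2}\otimes\mathbf 1)V_{\theta'}$. Hence $\Pi^{(N)}=\mathcal L_{\theta'}^*(\zeta^{\mathbf N/2}\Pi^0\zeta^{\mathbf N/2})$. Since $\theta'\to\theta$ as $N\to\infty$, we get for large $N$ and $R$
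$$
\|\Pi^{(N)}-\mathcal M_R\Pi^{(N)}\|\le Ce^{-(1-\gamma)^4\mu R^2/2}. \tag{5.5}
$$

Next, $\Pi=V_\theta^*(\Pi^0\otimes\mathbf 1)V_\theta$. A vector in the range of $Q_a$ leaves at most $N_a$ photons in the environment. Therefore $\|Q_a\Pi Q_b\|\le\|(\mathbf 1\otimes\Lambda_{N_a})V_\theta Q_b\|$. The number of photons lost by $|k\rangle$ is binomial with parameters $k$ and $1-\theta$, so Chernoff's bound gives
$$
\|Q_a\Pi Q_b\|\le e^{-cN_{b-1}}\qquad\text{whenever }N_a\le\tfrac12(1-\theta)N_{b-1}. \tag{5.6}
$$

Now let $J=\lceil\log_2(1/\varepsilon)\rceil$ and $w=\lceil\gamma J\rceil$. For each $j$ from $w$ to $J$, spend $n$ pulses with $N=N_j$, and estimate $\Lambda_NP_i\Lambda_N$ by $\xi^{-\mathbf N/2}\hat A_i\,\xi^{-\mathbf N/2}$. The expected error is at most $e$ times the sum of (5.4) and (5.5).

For $a\le b\le J$ and $b-a\le w$, take the blocks $(a,b)$ and $(b,a)$ from the experiment $j=\max(b,w)$. Set all other blocks to zero. We bound the risk with (2.2).

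- The part outside the range of $\Lambda_{N_J}$ contributes at most $C2^{-J}$.
- The other discarded blocks contribute at most $CJ^2e^{-c4^w}=o(\varepsilon)$, by (5.6).
- For the blocks we keep, $2^{-a-b}N_{\max(b,w)}\le4^wE$.

Hence
$$
\mathbb E[d_E(P,\hat P)]\le C\varepsilon+CJ^2\Big(e^{-(1-\gamma)^4\mu R^2/2}+4^wR^2e^{\nu R^2/2}\sqrt{J/n}\Big).
$$
Choose $R$ by $(1-\gamma)^5\mu R^2=2\ln(1/\varepsilon)$. The risk is then at most $C\varepsilon$, for small $\varepsilon$, as soon as
$$
\frac{\ln n}{\ln(1/\varepsilon)}\ge2+\frac{2\nu}{(1-\gamma)^5\mu}+5\gamma .
$$
We use at most $Jn$ pulses in all. Rescaling $\varepsilon$ and letting $\gamma\to0$ concludes the proof. ∎

### 5.3. Lower bounds

**Lemma 5.4.** *Let $\Delta=\int D(\alpha)\,\lambda(d\alpha)$ be self-adjoint with $\|\Delta\|\le1$, where $\lambda$ is a finite complex measure. Suppose that*
$$
\delta:=\int e^{-\nu|\alpha|^2/2}\,|\lambda|(d\alpha)\le\tfrac12 .
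$$
*In the classes $\mathrm{Gauss}_\nu$ and $\mathrm{Mem}_\nu$, every estimator based on $n$ pulses has risk at least $\frac12\|\Delta\|_E(1-2\delta\sqrt n)$ at one of the two detectors $\Pi=\frac12(\mathbf 1\pm\Delta)$.*

*Proof.* Consider $\frac12(\mathbf 1+s\Delta)$ for $s\in[-1,1]$.

A probe of $\mathrm{Gauss}_\nu$ satisfies $|\chi_\sigma(\alpha)|\le e^{-\nu|\alpha|^2/2}$, so $|\operatorname{Tr}(\sigma\Delta)|\le\delta$. The probability of each answer lies in $[\frac14,\frac34]$, which is all that (4.1) uses. The information on $s$ is thus at most $\frac43n\delta^2$.

In $\mathrm{Mem}_\nu$, the strategy faces the detector $\frac12(\mathbf 1+s\mathcal L_{1-\nu}^*\Delta)$, and $\|\mathcal L_{1-\nu}^*\Delta\|\le\delta$ by (A.7). Lemma 4.1 with $A=\frac14\mathcal L^*_{1-\nu}\Delta$ gives the same bound.

The probability of any event has derivative at most $\frac12\sqrt I$ in $s$. So the laws of the data at $s=\pm1$ are within $2\delta\sqrt n$ in total variation. The two detectors are at distance $\|\Delta\|_E$, and the triangle inequality concludes. ∎

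*Lower bound in Theorem 5.1.* Let $|j\rangle$ be as in Lemma 5.3 and $B=|j\rangle\langle0|+|0\rangle\langle j|$. Define
$$
\Delta=\frac{B-\mathcal M_RB}{\|B-\mathcal M_RB\|}.
$$
By Lemma 5.3, $\|\Delta-B\|\to0$ as $R\to\infty$. Applying (2.3) to $|0\rangle$ and $|j\rangle$ with $s^2=E/j$ gives $\|\Delta\|_E\ge(2-o(1))\sqrt{E/j}$.

The function $\chi_\Delta$ is integrable, is bounded uniformly for large $R$, and vanishes on $|\alpha|\le(1-\gamma)R$. By the inversion formula (A.1), Lemma 5.4 applies with
$$
\delta\le Ce^{-(1-\gamma)^3\nu R^2/2}.
$$
If $n\le e^{(1-\gamma)^4\nu R^2}$, the maximal risk is therefore at least $(1-o(1))\sqrt{E/j}$. For $R=(1-\gamma)\sqrt E/\varepsilon$ and small $\varepsilon$, this exceeds $\varepsilon$. Hence $\liminf\varepsilon^2\ln n(\varepsilon)\ge(1-\gamma)^6\nu E$. ∎

*Lower bound in Theorem 5.2.* For large $t$, let
$$
\Delta=e^{-\mu t^2/4}\cos(tX_0)=\mathcal L_\theta^*\big(\cos(tX_0/\sqrt\theta)\big).
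$$
Both detectors $\frac12(\mathbf 1\pm\Delta)$ have efficiency at most $\theta$. Lemma 5.4 applies with $\delta=e^{-(\mu+\nu)t^2/4}$.

Consider the squeezed vacuum in which $X_0$ has variance $t^{-2}$. It has at most $t^2/8$ photons on average, and it gives $\cos(tX_0)$ the mean $e^{-1/2}$. Mix it, with weight $t^{-2}$, with the vacuum, in which that mean is positive. This shows that $\|\Delta\|_E\ge ct^{-2}e^{-\mu t^2/4}$.

Choose $t$ by $e^{-\mu t^2/4}=\varepsilon^{1-\gamma}$. For small $\varepsilon$, the maximal risk exceeds $\varepsilon$ as long as
$$
n\le\frac1{16\,\delta^2}=\frac1{16}\,\varepsilon^{-2(1-\gamma)(1+\nu/\mu)} .
$$
Letting $\gamma\to0$ concludes the proof. ∎

## Appendix A. Background in quantum optics

The facts below are standard; see for example [14].

### A.1. Phase space

Let $\mathbf a=(\mathbf a_1,\dots,\mathbf a_m)$ be the annihilation operators. For $\alpha\in\mathbb C^m$, the displacement operator and its normally ordered form are
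$$
D(\alpha)=e^{\alpha\cdot\mathbf a^*-\bar\alpha\cdot\mathbf a}=e^{-|\alpha|^2/2}\,e^{\alpha\cdot\mathbf a^*}e^{-\bar\alpha\cdot\mathbf a}.
$$
We have $D(\beta)D(\alpha)D(\beta)^*=e^{\beta\cdot\bar\alpha-\bar\beta\cdot\alpha}D(\alpha)$. The characteristic function of a trace-class operator is $\chi_A(\alpha)=\operatorname{Tr}(AD(\alpha))$. A state is *Gaussian* if this function is Gaussian. With the second integral taken weakly,
$$
\|A\|_2^2=\pi^{-m}\int|\chi_A(\alpha)|^2\,d\alpha,\qquad A=\pi^{-m}\int\chi_A(\alpha)D(-\alpha)\,d\alpha. \tag{A.1}
$$

For one mode, the quadratures are $X_\phi=(\mathbf ae^{-i\phi}+\mathbf a^*e^{i\phi})/\sqrt2$. Then $e^{itX_\phi}=D(ite^{i\phi}/\sqrt2)$ and $\operatorname{Tr}(Ae^{itX_\phi})=\int e^{itx}p_A(x|\phi)\,dx$. In the coordinates $t\in\mathbb R$, $\phi\in[0,\pi)$, formulas (A.1) become
$$
\|A\|_2^2=\iint\frac{|t|}2\,|\operatorname{Tr}(Ae^{itX_\phi})|^2\,dt\,\frac{d\phi}\pi,\qquad
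A=\iint\frac{|t|}2\operatorname{Tr}(Ae^{itX_\phi})\,e^{-itX_\phi}\,dt\,\frac{d\phi}\pi. \tag{A.2}
$$
For several modes, the same change of variables is made in each mode.

Laser pulses are the coherent states $|\alpha\rangle=D(\alpha)|0\rangle$. They satisfy
$$
\pi^{-m}\int e^{\beta\cdot\bar\alpha-\bar\beta\cdot\alpha}\,|\alpha\rangle\langle\alpha|\,d\alpha=e^{-|\beta|^2/2}D(\beta). \tag{A.3}
$$
The *Husimi law* of $\sigma$ has density $\pi^{-m}\langle\alpha|\sigma|\alpha\rangle$, and is Gaussian when $\sigma$ is. If $Z$ has this law, the squared moduli $|Z_l|^2$ can be generated in two steps. First draw $k$ with probability $\langle k|\sigma|k\rangle$. Then draw independent Gamma variables of shapes $k_l+1$.

### A.2. Twin beams

The twin beam of parameter $\xi$ is the vector $\sqrt{1-\xi}\sum_k\xi^{k/2}|k\rangle\otimes|k\rangle$. Each half is in the thermal state $\tau_\xi$. Measurements on the two halves commute. We may therefore suppose that the reference measurement comes first and prepares the probe.

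If $\sum_zp_z\sigma_z=\tau$ is a finite decomposition of a product of thermal states, this ensemble is prepared by the POVM whose elements are the transposes of $p_z\tau^{-1/2}\sigma_z\tau^{-1/2}$ [12].

A homodyne measurement at phase $-\phi$ with result $x$ leaves the unnormalized vector
$$
\sqrt{1-\xi}\,\sum_k\xi^{k/2}\psi_k(x)\,e^{ik\phi}\,|k\rangle ,
$$
where the $\psi_k$ are the Hermite functions. Its squared norm is $p_\xi(x)$, the centred Gaussian density of variance $v/2$, where $v=(1+\xi)/(1-\xi)$. The corresponding state $\sigma_{x,\phi}$ is Gaussian. Its covariance does not depend on $x$ and its mean is linear in $x$. For bounded $\Pi$,
$$
p_\xi(x)\operatorname{Tr}(\sigma_{x,\phi}\Pi)=p_A(x|\phi),\qquad A=\tau_\xi^{1/2}\,\Pi\,\tau_\xi^{1/2}. \tag{A.4}
$$

Suppose now that a noise of variance $\nu/2$ is added to $x$. By Gaussian conditioning, the two principal variances of the probe, in units of the vacuum variance, are
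$$
v'=v-\frac{v^2-1}{v+\nu}=\frac{1+\nu v}{v+\nu}\qquad\text{and}\qquad v. \tag{A.5}
$$
There are three consequences.

- For $\nu\le1$, both variances are at least $\nu$. The probe then belongs to $\mathrm{Gauss}_\nu$.
- For $\nu<1$, we have $(v'-\nu)(v-\nu)=(1-\nu^2)\frac{v-\nu}{v+\nu}\ge(1-\nu)^2$. So $(v'-\nu)/(1-\nu)$ and $(v-\nu)/(1-\nu)$ obey the uncertainty relation. The probe is then the image of a Gaussian state under $\mathcal L_{1-\nu}$, and is available in $\mathrm{Mem}_\nu$.
- For $\nu\ge1$, that is $\eta\le1/2$, both variances are at least $1$. The probe is then a mixture of coherent states. This is the familiar efficiency threshold of the Einstein–Podolsky–Rosen experiment [18].

### A.3. Losses

The channel $\mathcal L_\theta$ mixes each mode with the vacuum on a beam splitter of transmission $\theta$, and discards the second output. For one mode, it is dilated by the isometry
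$$
V_\theta|k\rangle=\sum_{j=0}^k\binom kj^{1/2}\theta^{j/2}(1-\theta)^{(k-j)/2}\,|j\rangle\otimes|k-j\rangle. \tag{A.6}
$$
If the vacuum is replaced by a trace-class operator $\Omega$, the output has characteristic function
$$
\chi_\rho(\sqrt\theta\,\alpha)\;\chi_\Omega(\sqrt{1-\theta}\,\alpha). \tag{A.7}
$$
In particular, $\mathcal L_\theta^*(D(\alpha))=e^{-(1-\theta)|\alpha|^2/2}D(\sqrt\theta\,\alpha)$.

## References

[1] F. Albarelli and R. Demkowicz-Dobrzański, Probe incompatibility in multiparameter noisy quantum metrology. *Phys. Rev. X* 12 (2022) 011039.

[2] A. A. Baiju et al., Quantum advantage in learning single mode bosonic channels. arXiv:2609.30374.

[3] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press (2013).

[4] C. Butucea, M. Guţă and L. Artiles, Minimax and adaptive estimation of the Wigner function in quantum homodyne tomography with noisy data. *Ann. Statist.* 35 (2007) 465–494.

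[5] J. Cotler, D. L. Danielson and I. Kannan, Quantum advantage for sensing properties of classical fields. arXiv:2602.17591.

[6] G. M. D'Ariano, C. Macchiavello and M. G. A. Paris, Detection of the density matrix through optical homodyne tomography without filtered back projection. *Phys. Rev. A* 50 (1994) 4298–4302.

[7] G. M. D'Ariano, L. Maccone and P. Lo Presti, Quantum calibration of measurement instrumentation. *Phys. Rev. Lett.* 93 (2004) 250407. arXiv:quant-ph/0408116.

[8] A. Das et al., Precision bounds for characterising quantum measurements. arXiv:2512.20091.

[9] R. Demkowicz-Dobrzański and L. Maccone, Using entanglement against noise in quantum metrology. *Phys. Rev. Lett.* 113 (2014) 250801.

[10] R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1 (1995) 59–79.

[11] R. D. Gill and S. Massar, State estimation for large ensembles. *Phys. Rev. A* 61 (2000) 042312.

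[12] L. P. Hughston, R. Jozsa and W. K. Wootters, A complete classification of quantum ensembles having a given density matrix. *Phys. Lett. A* 183 (1993) 14–18.

[13] J. Kahn, Model selection for quantum homodyne tomography. *ESAIM Probab. Stat.* 13 (2009) 363–399. arXiv:0712.2912.

[14] U. Leonhardt, *Measuring the Quantum State of Light*. Cambridge University Press (1997).

[15] J. S. Lundeen et al., Tomography of quantum detectors. *Nature Physics* 5 (2009) 27–30.

[16] A. A. Mele and L. Bittel, Optimal learning of quantum channels in diamond distance. arXiv:2512.10214.

[17] F. A. Mele et al., Learning quantum states of continuous variable systems. arXiv:2405.01431.

[18] M. D. Reid et al., The Einstein–Podolsky–Rosen paradox: from concepts to applications. *Rev. Mod. Phys.* 81 (2009) 1727–1751.

[19] K. Sharma, B. C. Sanders and M. M. Wilde, Optimal tests for continuous-variable quantum teleportation and photodetectors. arXiv:2012.02754.

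[20] M. E. Shirokov, On the energy-constrained diamond norm and its application in quantum information theory. *Probl. Inf. Transm.* 54 (2018) 20–33.

[21] J. A. Tropp, An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8 (2015) 1–230.

[22] A. Winter, Energy-constrained diamond norm with applications to the uniform continuity of continuous variable channel capacities. arXiv:1712.10267.

[23] L. Zambrano, S. Ramos-Calderer and R. Kueng, Fast quantum measurement tomography with optimal error bounds. arXiv:2507.04500.
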